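# Accelerating a primal-dual framework by its correction step alone, for smooth strongly convex data terms

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Zhu placed several splitting methods for $\min_x f_1(Bx)+f_2(x)$, among them split Bregman, in one prediction-correction frame with a correction factor in $(0,2)$. We ask whether this factor alone can raise the order of convergence while the step size and the proximal matrix stay fixed. Suppose that $f_2$ is smooth and strongly convex and that a saddle point exists. Whenever the metric of the frame is positive semidefinite, we give explicit factors for which the dual objective error and the squared primal error are $O(t^{-p})$ and the squared residual is $O(t^{-2p})$. Here $p=\log_2(1+\sqrt2)\approx1.27$, the iteration number $t$ runs through a doubling sequence, and the constants are polynomial in a condition number. This is the silver exponent of gradient descent, although the frame need not be a gradient method in any metric. For least-squares data terms and nonzero $B$ with dependent rows, we also prove two lower bounds in the worst case over $f_1$. Factors in $(0,2]$ leave a dual error of order $1/t$. For split Bregman with a noninjective data operator, no real factors improve the order of the known residual bound.

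**Keywords:** primal-dual method; split Bregman method; relaxation; silver step sizes; nonergodic convergence rate

## 1 Introduction

Many variational models in imaging have the form

$$\min_{x\in X} f_1(Bx)+f_2(x),\tag{1}$$

where $B:X\to V$ is a linear map between Euclidean spaces and $f_1,f_2$ are proper, closed and convex. The associated saddle-point problem is

$$\min_{x\in X}\max_{v\in V}L(x,v):=f_2(x)+v^TBx-f_1^*(v).\tag{2}$$

Building on Chambolle and Pock [2] and He and Yuan [3], Zhang and Zhu [1] studied the following frame for $u=(v,x)$. The predictor is

$$\begin{cases}\tilde v_k=(I+\gamma\partial f_1^*)^{-1}(v_k+\gamma Bx_k),\\ \tilde x_k=\arg\min_x L(x,2\tilde v_k-v_k)+\frac12\|x-x_k\|_M^2,\end{cases}\tag{3}$$

where $M$ is their matrix $P/\tau$, and the corrector is

$$u_{k+1}=u_k-\rho_k(u_k-\tilde u_k).\tag{4}$$

Particular matrices $M$ give the split inexact Uzawa (SIU) and Bregman operator splitting (BOS) methods [4], the split Bregman method [5], and the linearized primal-dual method [6]. For a constant factor $\rho\in(0,2)$, a saddle point $u^*$ and positive definite $Q$, it is proved in [1] that

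$$\|u_t-\tilde u_t\|_Q^2\le\frac{\|u_0-u^*\|_Q^2}{\rho(2-\rho)(t+1)},\qquad Q=\begin{pmatrix}\frac1\gamma I&B\\B^T&M\end{pmatrix}.\tag{5}$$

That paper ends by asking how $\rho$ should be adapted. We ask whether $\rho_k$ can change the *order* of convergence of all these schemes at once, with the predictor, and hence its linear solver, left untouched.

For gradient descent, Grimmer [7] showed that occasional long steps help. Altschuler and Parrilo [8] obtained the rate $O(t^{-p})$, $p=\log_2(1+\sqrt2)$, from the silver step sizes. Zhang and Jiang [9] and Grimmer, Shu, and Wang [10] derived such schedules by concatenation. Bok and Altschuler [11] extended the rate to the proximal gradient method, and Wang, Ma, Yang, and Zhou [12] extended it to the relaxed proximal point method for convex minimization.

The frame (3)-(4) is a Douglas-Rachford method after a lifting [13]. Patrinos, Stella, and Bemporad [14] showed that Douglas-Rachford splitting is a gradient method on a convex envelope if one function is quadratic and the step size is below its inverse curvature. For split Bregman with $f_2(x)=\frac12\|Ax-b\|^2$, this means $\gamma B^TB\prec A^TA$. Silver relaxation factors for Douglas-Rachford splitting have been suggested in [15], and last-iterate bounds with variable relaxation appear in [16]. We know of no proof of acceleration by relaxation at an unrestricted step size. There the iteration can have nonreal eigenvalues (Section 6.2), so the gradient results do not apply.

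Other accelerations change more than $\rho_k$. Chambolle and Pock [2] obtain $O(t^{-2})$ under strong convexity by varying the step sizes. The fast ADMM of [17] adds momentum and restricts the penalty. Kim's method [18] keeps $Q$ fixed, adds memory, and improves (5) to $O(t^{-2})$ for all monotone problems.

We show that, for smooth strongly convex $f_2$ and every $Q\succeq0$, the factors alone give the silver rate along a doubling sequence of iteration numbers. In particular, the order in (5) improves to $t^{-2.54}$. The main step is that a sufficiently long run with $\rho_k=1$, from any starting point, satisfies the basic inequality of a proximal step for convex minimization with no error term. Such runs can be concatenated as in [8-10]. They can also be combined with momentum, which gives the rate $O(t^{-2})$ for the dual objective at a fixed, unrestricted step size.

Section 2 states the assumptions and the schedule. Section 3 analyzes runs of unit steps. Section 4 gives the rates and an adaptive version, and Section 5 gives the lower bounds. Section 6 applies the results to the named methods, and Section 7 concludes.

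## 2 Proposed frame

Except in Theorem 4, we assume the following.

- **(A1)** The function $L$ has a saddle point $u^*=(v^*,x^*)$.
- **(A2)** $\gamma>0$, and $M$ is symmetric with $M\succeq\gamma B^TB$. Equivalently, $Q\succeq0$.
- **(A3)** The function $f_2$ is differentiable. There are $H\succ0$ and $\kappa\ge1$ such that $f_2-\frac12\|\cdot\|_H^2$ is convex, $M\preceq\kappa H$, and
$$\|\nabla f_2(x)-\nabla f_2(x')\|_{H^{-1}}\le\kappa\|x-x'\|_H\quad\text{for all }x,x'.$$

Since $\kappa$ may be arbitrarily large, (A3) does not restrict $\gamma$ or $M$. After the substitution $x\mapsto H^{1/2}x$ we may take $H=I$. We write $|\cdot|$ for Euclidean norms. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, applied to pairs $u$, denote the semi-inner product and seminorm defined by $Q$. We put $R=\|u_0-u^*\|$.

Let $\sigma=1+\sqrt2$ and $p=\log_2\sigma$. Given an integer block length $m\ge1$, we use (3)-(4) with

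$$\rho_k=\begin{cases}1+m\sigma^{\nu-1},&k+1=2^\nu qm\text{ with }\nu\ge0\text{ and }q\text{ odd},\\1,&m\nmid k+1.\end{cases}\tag{6}$$

On $U=\operatorname{dom}f_1^*\times X$, define

$$\phi(u)=-L(x,v),\qquad s(u)=\nabla f_2(x)+B^Tv,\qquad\psi(u)=\phi(u)+2|s(u)|^2.$$

Let $D(v)=-\min_xL(x,v)$ be the dual objective, which $v^*$ minimizes.

If (3) maps $y$ to $w=(v',x')$, we call $r=y-w$ the residual and $(w,r)$ a *predicted pair*. Then $w\in U$, and the optimality conditions of (3) read

$$Qr=\begin{pmatrix}a\\s(w)\end{pmatrix},\qquad a\in\partial f_1^*(v')-Bx'.\tag{7}$$

For any $r$, the Cauchy-Schwarz inequality bounds the two components of $Qr$:

$$|(Qr)_v|\le\gamma^{-1/2}\|r\|,\qquad|(Qr)_x|\le\kappa^{1/2}\|r\|.\tag{8}$$

Consider a stretch of iterations that starts at $y$ and whose last predicted pair is $(w,r)$. We say that it has *gain* $T$ if

$$\tfrac12\|w-u\|^2+T[\psi(w)-\psi(u)]+\tfrac{T^2}2\|r\|^2+5T|s(w)|^2\le\tfrac12\|y-u\|^2,\quad\forall u\in U.\tag{9}$$

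Apart from the term in $s(w)$, this is the inequality satisfied by a proximal step of length $T$ for a convex function. We do not assume that $\psi$ is convex.

## 3 Convergence analysis

We begin with an inexact subgradient inequality.

**Lemma 1** *Let $(w,r)$ be a predicted pair with $w=(v',x')$, and let $u=(v,x)\in U$. Then*

$$\langle r,w-u\rangle\ge\phi(w)-\phi(u)+(s(u)+s(w))^T(x'-x)+\tfrac12|x'-x|^2,\tag{10}$$

$$\langle r,w-u\rangle\ge\psi(w)-\psi(u)-3|s(w)|^2,\tag{11}$$

$$\psi(u)-\psi(u^*)\ge\max\{D(v)-D(v^*),\ \tfrac14|x-x^*|^2\}.\tag{12}$$

*Proof* By (7) and strong convexity,

$$-L(x',v)\ge\phi(w)+a^T(v-v'),$$
$$L(x',v)\ge-\phi(u)+s(u)^T(x'-x)+\tfrac12|x'-x|^2.$$

Add these and use $\langle r,w-u\rangle=a^T(v'-v)+s(w)^T(x'-x)$ to get (10). The last two terms of (10) sum to at least $-|s(u)|^2-|s(w)|^2$, which gives (11).

The second inequality above holds for every $x'$. Minimizing over $x'$ yields

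$$D(v)\le\phi(u)+\tfrac12|s(u)|^2.\tag{13}$$

Taking $x'=x^*$ instead and using $L(x^*,v)\le L(x^*,v^*)$ yields $\phi(u)-\phi(u^*)\ge\frac14|x-x^*|^2-|s(u)|^2$. Since $\psi(u^*)=\phi(u^*)=D(v^*)$, (12) follows. □

Adding (10) for two predicted pairs, each with the other as $u$, gives

$$\langle r-\hat r,w-\hat w\rangle\ge|x'-\hat x'|^2.\tag{14}$$

In the rest of this section we consider one *block* of $m$ unit steps, numbered from its start. Thus $u_0$ is arbitrary, $u_j=\tilde u_{j-1}$, and $r_j=u_{j-1}-u_j$ for $1\le j\le m$. Write $\phi_j=\phi(u_j)$, $s_j=s(u_j)$, and

$$G_j(x,s)=\phi_j+(s+s_j)^T(x_j-x)+\tfrac12|x_j-x|^2.$$

Then (10) says that $\langle r_j,u_j-u\rangle+\phi(u)\ge G_j(x,s(u))$. Expanding squares and summing, we obtain for $0\le i<m$ and $u\in U$

$$\tfrac12\|u_i-u\|^2-\tfrac12\|u_m-u\|^2+(m-i)\phi(u)\ge\sum_{j=i+1}^m\big[\tfrac12\|r_j\|^2+G_j(x,s(u))\big].\tag{15}$$

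Define

$$\Gamma=\min_{x,s\in X}\Big\{\sum_{j=1}^m\big[\tfrac12\|r_j\|^2+G_j(x,s)\big]+2m|s|^2\Big\}-m\phi_m-\tfrac{m^2}2\|r_m\|^2-7m|s_m|^2.$$

The expression in braces is a strictly convex quadratic whose coefficients are running sums. Hence $\Gamma$ can be computed during the block.

**Lemma 2** *If $\Gamma\ge0$, then the block has gain $m$.*

*Proof* Combine (15) for $i=0$ with the definition of $\Gamma$, evaluated at $(x,s(u))$. The result is (9) with $T=m$. □

We now show that $\Gamma\ge0$ for large $m$. Put

$$K=6\kappa^2,\qquad\delta_j=\|r_j\|^2-\|r_{j+1}\|^2.$$

The next lemma controls the error terms by the *decrease* of the residual.

**Lemma 3** *For $1\le j<m$, we have $\delta_j\ge0$ and*

$$\max\{|s_j|^2,|s_{j+1}|^2\}\le K\delta_j,\tag{16}$$

$$\phi_j-\phi_{j+1}\ge\|r_{j+1}\|^2-\sqrt{2K}\,\delta_j.\tag{17}$$

*Proof* Since $u_j-u_{j+1}=r_{j+1}$, (14) gives

$$\delta_j=\|r_j-r_{j+1}\|^2+2\langle r_j-r_{j+1},r_{j+1}\rangle\ge\|r_j-r_{j+1}\|^2+2|x_j-x_{j+1}|^2.$$

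By (7), $s_{j+1}=B^T(v_j-v_{j+1})+M(x_j-x_{j+1})$. By the definition of $s$, this is

$$s_{j+1}=(s_j-s_{j+1})-(\nabla f_2(x_j)-\nabla f_2(x_{j+1}))+M(x_j-x_{j+1}).$$

From (7) and (8), $|s_j-s_{j+1}|\le\sqrt\kappa\|r_j-r_{j+1}\|$. Thus both $|s_j|$ and $|s_{j+1}|$ are at most

$$2\sqrt\kappa\|r_j-r_{j+1}\|+2\kappa|x_j-x_{j+1}|\le\sqrt{(4\kappa+2\kappa^2)\delta_j}.$$

This proves (16). For (17), apply (10) with $w=u_{j+1}$ and $u=u_j$, and use $|s_j+s_{j+1}|\,|x_j-x_{j+1}|\le\sqrt{2K}\,\delta_j$. □

We split the block into a head of length $l\ge1$ and a tail of length $n=m-l$. Set

$$\bar x=\frac1n\sum_{j>l}x_j,\qquad\bar r=\frac1n\sum_{j>l}r_j,\qquad\omega=\|r_l\|^2-\|r_m\|^2\ge0.$$

**Lemma 4** *If $n\ge30K$, then for all $x,s\in X$,*

$$\begin{aligned}\sum_{j>l}\big[\tfrac12\|r_j\|^2+G_j(x,s)\big]\ge{}&n\big[\phi_m+s^T(\bar x-x)+\tfrac14|\bar x-x|^2+7|s_m|^2\big]\\&+\tfrac{n^2}2\|r_m\|^2-3K\omega.\end{aligned}\tag{18}$$

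*Proof* We have

$$G_j(x,s)\ge\phi_j+s^T(x_j-x)+\tfrac14|x_j-x|^2-|s_j|^2.$$

Moreover, $\sum_{j>l}|s_j|^2\le K\omega$ by (16), and $\sum_{j>l}|x_j-x|^2\ge n|\bar x-x|^2$. By (17) and summation by parts,

$$\begin{aligned}\sum_{j>l}\big[\tfrac12\|r_j\|^2+\phi_j-\phi_m\big]&\ge\sum_{j>l}(j-l-\tfrac12)\|r_j\|^2-\sqrt{2K}\sum_{j=l}^{m-1}(j-l)\delta_j\\&=\tfrac{n^2}2\|r_m\|^2+\sum_{j=l}^{m-1}\big[\tfrac12(j-l)^2-\sqrt{2K}(j-l)\big]\delta_j\\&\ge\tfrac{n^2}2\|r_m\|^2+\tfrac14(n-1)^2\delta_{m-1}-2K\omega.\end{aligned}$$

The last step uses $\frac12i^2-\sqrt{2K}\,i\ge\frac14i^2-2K$. Finally, $\delta_{m-1}\ge|s_m|^2/K$ and $(n-1)^2\ge28Kn$. □

The head must pay for the loss $3K\omega$. Using (17) in the head would create a new loss of the same kind. We therefore compare each head iterate directly with the average of the tail.

**Lemma 5** *If $m\ge10^5\kappa^4$, then $\Gamma\ge0$ for every starting point.*

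*Proof* Let $l=\lceil32K\rceil\le193\kappa^2$. Then $n\ge2l^2$, so Lemma 4 applies. Define

$$\Delta=\|\bar r\|^2-\|r_m\|^2+\frac{6K\omega}{n^2},\qquad e_j=r_j-\bar r,$$

$$E=\sum_{j=1}^l\|e_j\|^2,\qquad\Omega=\sum_{j=1}^l(\|r_j\|^2-\|r_m\|^2).$$

By Lemma 3,

$$l\omega\le\Omega,\qquad\sum_{j=1}^l|s_j|^2\le K(\|r_1\|^2-\|r_m\|^2)\le K\Omega.\tag{19}$$

*Step 1: a lower bound for $\phi$ from the tail.* Combine (15) for $i=l$ with (18), and use $u_l=u_m+n\bar r$. For all $u\in U$,

$$\phi(u)\ge\phi_m+\langle\bar r,u-u_m\rangle-\tfrac n2\Delta+s(u)^T(\bar x-x)+\tfrac14|\bar x-x|^2+7|s_m|^2.\tag{20}$$

Taking $u=u_m$ and applying Young's inequality gives

$$\Delta\ge0,\qquad|\bar x-x_m|^2\le4n\Delta.\tag{21}$$

For $1\le j\le l$, take $u=u_j$ in (20) and insert the result in $G_j$. The two terms containing $s_j$ combine, and we get

$$G_j(x,s)\ge\phi_m+\langle\bar r,u_j-u_m\rangle-\tfrac n2\Delta+s_j^T(\bar x-x)-\tfrac12|s|^2+7|s_m|^2.\tag{22}$$

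*Step 2: the direction of the head residuals.* By (10), $\langle r_j,u_j-u_m\rangle+\phi_m\ge G_j(x_m,s_m)$. With (22) and (21), this gives

$$\langle e_j,u_j-u_m\rangle\ge-\tfrac n2\Delta-2|s_j|\sqrt{n\Delta}\ge-\tfrac{3n}2\Delta-|s_j|^2.$$

Now

$$u_j-u_m=(m-j)\bar r+\sum_{i=j+1}^le_i,\qquad m-j\ge n.\tag{23}$$

Hence $\pi_j:=\langle e_j,\bar r\rangle+\varepsilon_j\ge0$, where

$$\varepsilon_j=\tfrac32\Delta+\frac1n\Big(|s_j|^2+\|e_j\|\sum_{i=j+1}^l\|e_i\|\Big)\ge0.$$

By (19) and the Cauchy-Schwarz inequality,

$$\sum_{j=1}^l\varepsilon_j\le\tfrac32l\Delta+\frac1n\Big(K\Omega+\frac l2E\Big).\tag{24}$$

*Step 3: summation.* Add (18) to the sum over $j\le l$ of (22) and $\frac12\|r_j\|^2$. Including the term $2m|s|^2$ from the definition of $\Gamma$, the terms depending on $(x,s)$ are

$$\Big(ns+\sum_{j\le l}s_j\Big)^T(\bar x-x)+\tfrac n4|\bar x-x|^2+(2m-\tfrac l2)|s|^2\ge-\frac2n\Big|\sum_{j\le l}s_j\Big|^2\ge-\frac{2lK}n\Omega.$$

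By (23),

$$\sum_{j\le l}\big[\tfrac12\|r_j\|^2+\langle\bar r,u_j-u_m\rangle\big]=\frac{m^2-n^2}2\|\bar r\|^2+\tfrac12E+\sum_{j\le l}j\langle e_j,\bar r\rangle.$$

Since $2ln\le m^2-n^2\le n^2/3$, the definition of $\Delta$ gives

$$\frac{m^2-n^2}2\|\bar r\|^2\ge\frac{m^2-n^2}2\|r_m\|^2+ln\Delta-K\omega.$$

Using $\omega\le\Omega/l$, we conclude that

$$\Gamma\ge\frac{ln}2\Delta+\tfrac12E+\sum_{j\le l}j\langle e_j,\bar r\rangle-\Big(\frac{4K}l+\frac{2lK}n\Big)\Omega.\tag{25}$$

Step 2 gives $\sum_jj\langle e_j,\bar r\rangle\ge\sum_j\pi_j-l\sum_j\varepsilon_j$. Expanding $\|r_j\|^2=\|\bar r+e_j\|^2$ gives $\Omega\le E+2\sum_j\pi_j+l\Delta$, so that

$$\tfrac14E+\sum_{j\le l}\pi_j\ge\tfrac14(\Omega-l\Delta).$$

Inserting these two estimates and (24) in (25), we obtain

$$\Gamma\ge l\Big(\frac n2-\frac14-\frac{3l}2\Big)\Delta+\Big(\frac14-\frac{l^2}{2n}\Big)E+\Big(\frac14-\frac{4K}l-\frac{3lK}n\Big)\Omega.$$

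All three coefficients are nonnegative, because $l\ge32K$ and $n\ge2l^2$. □

## 4 Convergence rate in a nonergodic sense

The next lemma is the silver concatenation argument of [8-10], adapted to the inexact inequality (11).

**Lemma 6** *Suppose that a stretch of gain $T$ starts at $y$ and ends with the pair $(w_1,r_1)$. Let $h=T/\sigma$, and suppose that a second stretch of gain $T$ starts at $y'=w_1-hr_1$. Then the combined stretch has gain $\sigma T$.*

*Proof* Let $(w_2,r_2)$ be the final pair, and write $\psi_i=\psi(w_i)$, $s_i=s(w_i)$. By (11),

$$\tfrac12\|y'-u\|^2+h[\psi_1-\psi(u)]\le\tfrac12\|w_1-u\|^2+\tfrac{h^2}2\|r_1\|^2+3h|s_1|^2.$$

Adding (9) for both stretches gives

$$\begin{aligned}&\tfrac12\|w_2-u\|^2+(T+h)[\psi_1-\psi(u)]+T[\psi_2-\psi(u)]+\tfrac{T^2-h^2}2\|r_1\|^2\\&\qquad+\tfrac{T^2}2\|r_2\|^2+(5T-3h)|s_1|^2+5T|s_2|^2\le\tfrac12\|y-u\|^2.\end{aligned}\tag{26}$$

Let $z=w_2-w_1$. Apply (9) for the second stretch at $u=w_1$ and at $u=w_2$, and apply (11) for $(w_1,r_1)$ at $u=w_2$:

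$$\tfrac12\|z\|^2+T(\psi_2-\psi_1)+\tfrac{T^2}2\|r_2\|^2+5T|s_2|^2\le\tfrac{h^2}2\|r_1\|^2,$$
$$\tfrac{T^2}2\|r_2\|^2+5T|s_2|^2\le\tfrac12\|z+hr_1\|^2,$$
$$h(\psi_1-\psi_2)+h\langle r_1,z\rangle\le3h|s_1|^2.$$

Their sum is

$$(T-h)(\psi_2-\psi_1)+T^2\|r_2\|^2+10T|s_2|^2\le h^2\|r_1\|^2+3h|s_1|^2.\tag{27}$$

Add $\sigma$ times (27) to (26), and use

$$\sigma(T-h)=T+h,\qquad2T+h=\sigma T,\qquad1+2\sigma=\sigma^2.$$

The terms in $\psi_1$ and $\|r_1\|^2$ cancel. The coefficient of $|s_1|^2$ is $(5-3\sqrt2)T>0$. Those of $\psi_2-\psi(u)$, $\|r_2\|^2$ and $|s_2|^2$ are $\sigma T$, $(\sigma T)^2/2$ and $5\sigma^2T$. Hence (9) holds with $\sigma T$. □

We can now prove the main result.

**Theorem 1** *Assume (A1)-(A3), let $m\ge10^5\kappa^4$, and run (3)-(4) with the factors (6). For $J\ge0$, let*

$$t=2^Jm,\qquad T=\sigma^Jm=m^{1-p}t^p.$$

*Then*

$$D(\tilde v_{t-1})-D(v^*)\le\frac{R^2}{2T},\quad\|\tilde x_{t-1}-x^*\|_H^2\le\frac{2R^2}T,\quad\|u_{t-1}-\tilde u_{t-1}\|^2\le\frac{R^2}{T^2}.\tag{28}$$

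*If $\operatorname{dom}f_1^*$ has finite diameter $d$, then the duality gap satisfies*

$$f_1(B\tilde x_{t-1})+f_2(\tilde x_{t-1})+D(\tilde v_{t-1})\le\frac1T\Big(\frac{dR}{\sqrt\gamma}+\frac{R^2}{20}\Big).\tag{29}$$

*Proof* Each block of $m$ iterations has gain $m$, by Lemmas 2 and 5. We claim that, for every $i\ge0$, the blocks numbered $i2^J+1,\dots,(i+1)2^J$ together have gain $\sigma^Jm$. For $J\ge1$, the two halves have gain $\sigma^{J-1}m$ by induction. By (6), they are joined by the factor $1+h$ with $h=\sigma^{J-2}m$. So the second half starts at $w_1-hr_1$, and Lemma 6 proves the claim.

Now take $i=0$ and $u=u^*$ in (9), with $w=\tilde u_{t-1}$. By (12), all four terms on the left are nonnegative, so each is at most $R^2/2$. This gives (28) and $|s(w)|^2\le R^2/(10T)$.

By (7), $\sup_vL(\tilde x_{t-1},v)\le-\phi(w)+d|a|$. Adding (13) and using (8) gives (29). □

For any other iteration number $t\ge m$, one returns the latest of these predictors. This loses at most a factor $\sigma$ in $T$.

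The block length enters the proof only through the computable condition $\Gamma\ge0$. It can therefore be chosen adaptively, without knowing $\kappa$.

**Corollary 1** *Assume (A1)-(A3) and fix $\bar T\ge1$. For $m=1,2,4,\dots$, run (3), (4), (6) from $u_0$, and abandon the run as soon as a block has $\Gamma<0$. Stop once a run completes $2^J$ blocks, all with $\Gamma\ge0$, and $\sigma^Jm\ge\bar T$. The final block length satisfies $\bar m<2\cdot10^5\kappa^4$, and the output satisfies (28) with $T=\bar T$. The total number of iterations is at most*

$$2\bar m+15\,\bar m^{1-1/p}\,\bar T^{1/p}.$$

*Proof* Lemma 5 bounds $\bar m$, and Lemmas 2 and 6 give the estimates as above. A run with block length $m$ takes at most $m+2m^{1-1/p}\bar T^{1/p}$ iterations. Sum the two geometric series. □

The same blocks admit the momentum of Güler [19] and Beck and Teboulle [20].

**Theorem 2** *Assume (A1)-(A3) and $m\ge10^5\kappa^4$. Put $y_0=w_0=u_0$. For $i\ge1$, let $w_i=(v^i,x^i)$ be the result of $m$ unit steps from $y_{i-1}$, and let*

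$$y_i=w_i+\frac{i-1}{i+2}(w_i-w_{i-1}).$$

*Then, after $t=im$ predictor steps,*

$$\max\{D(v^i)-D(v^*),\ \tfrac14\|x^i-x^*\|_H^2\}\le\frac{2mR^2}{t^2}.$$

*Proof* We follow [20]. For $i\ge1$, let

$$\theta_i=\frac{i+1}2,\qquad\Psi_i=\psi(w_i)-\psi(u^*)\ge0,\qquad z_i=\theta_iw_i-(\theta_i-1)w_{i-1}.$$

Then $z_i=\theta_{i+1}y_i-(\theta_{i+1}-1)w_i$. Apply (9) to the block starting at $y_i$, with $u=w_i$ and weight $\theta_{i+1}(\theta_{i+1}-1)$, and with $u=u^*$ and weight $\theta_{i+1}$. Since $\theta_{i+1}(\theta_{i+1}-1)\le\theta_i^2$, the sum gives

$$m\theta_{i+1}^2\Psi_{i+1}+\tfrac12\|z_{i+1}-u^*\|^2\le m\theta_i^2\Psi_i+\tfrac12\|z_i-u^*\|^2.$$

For $i=1$, the right-hand side is at most $R^2/2$ by (9). Hence $\Psi_i\le2R^2/(m(i+1)^2)$, and (12) completes the proof. □

## 5 Lower bounds

In this section $f_2(x)=\frac12|Ax|^2$, the data $A,B,\gamma,M$ are fixed, and $\ker B^T\ne\{0\}$. The two-dimensional discrete gradient has this property. The examples may depend on $t$. The bounds hold for all factors in the stated ranges, so they cover adaptive choices. We write $r_k=u_k-\tilde u_k$.

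First, factors above $2$ are necessary for acceleration.

**Theorem 3** *Let $A$ be injective, let $B\ne0$, and assume (A2). For every sufficiently large $t$, there are $f_1$ satisfying (A1) and $u_0$ with $R>0$ such that all factors $\rho_k\in(0,2]$ give*

$$D(\tilde v_{t-1})-D(v^*)\ge\frac{R^2}{64t}.$$

*Proof* Normalize $H=A^TA=I$, and let $\eta=1/(4t)$. For large $t$, continuity gives $e\in V$ with $|e|^2=\gamma$ and $|B^Te|^2=\eta$. Let $f_1$ be the indicator of $e^\perp$, so that $f_1^*$ is the indicator of $\mathbb Re$. Then $D(\alpha e)=\eta\alpha^2/2$, and the only saddle point is $u^*=0$. Take $u_0=(e,-B^Te)$. For large $t$, we have $0<R^2\le1+\kappa\eta\le2$.

By (3), $\tilde v_k=\alpha_ke$ with $\alpha_k=\langle(e,0),u_k\rangle$. Here $\|(e,0)\|=1$ and $\alpha_0=1-\eta$. Putting $\xi=\tilde x_0-x_0$, we find from (7) that

$$\|r_0\|^2=-\eta e^TB(x_0+\xi)-(\xi-\eta B^Te)^T\xi=\eta^2-|\xi|^2\le\eta^2.$$

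Inequality (14) gives $\rho_k\langle r_k,r_k-r_{k+1}\rangle\ge\|r_k-r_{k+1}\|^2$. As in [1, Lemma 6], this implies $\|r_{k+1}\|\le\|r_k\|$ for $\rho_k\le2$. Thus $\alpha_{t-1}\ge1-2t\eta=\frac12$, and $D(\tilde v_{t-1})\ge1/(32t)$. □

Second, strong convexity cannot simply be dropped. The proof embeds the rotation example of Gu and Yang [21] in the given scheme.

**Theorem 4** *Assume (A2) and $A^TA+M\succ0$. Suppose that some nonzero $z\in\ker A$ satisfies $Mz\in\operatorname{range}B^T$. For every sufficiently large $t$, there are $f_1$ satisfying (A1) and $u_0$ with $R=1$ such that all real factors give*

$$\|r_k\|^2\ge\frac{R^2}{3(t+1)},\qquad0\le k\le t.$$

*Proof* Scale $z$ so that $z^TMz=1$, and let $\eta=1/(t+1)$. Since $\ker B^T\ne\{0\}$, for large $t$ there is $e$ with $B^Te=Mz$ and $|e|^2=\gamma/\eta$. Let $f_1$ be the indicator of $e^\perp$. Then $u^*=0$ is a saddle point.

For $u=(\alpha e,\xi z)$, we have $\|u\|^2=\alpha^2/\eta+2\alpha\xi+\xi^2$. The predictor preserves this plane and acts by

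$$(\alpha,\xi)\mapsto(\alpha+\eta\xi,\ \xi-\alpha-2\eta\xi).$$

Substitution gives $\|r\|^2=\langle r,u\rangle=\eta\|u\|^2$ for $r=u-\tilde u$. Hence, for every real $\rho$,

$$\|u-\rho r\|^2=[1-\eta\rho(2-\rho)]\|u\|^2\ge(1-\eta)\|u\|^2.$$

With $u_0=(0,z)$, we obtain $\|r_k\|^2\ge\eta(1-\eta)^t\ge\eta/3$. □

## 6 Connections with existing methods

We now specialize to the model of [1, Section 6],

$$\min_xf_1(Bx)+\tfrac12|Ax-b|^2.\tag{30}$$

### 6.1 Uzawa and Bregman schemes

If $A$ is injective, then (A3) holds with $H=A^TA$ and $\kappa=\max\{1,\|M\|_2/\lambda_{\min}(A^TA)\}$. Given a saddle point, Theorems 1 and 2 apply to each of the following predictors.

| Method | $M$ | Sufficient condition for (A2) |
|---|---|---|
| Chambolle-Pock | $\frac1\tau I$ | $\gamma\tau\lVert B\rVert_2^2\le1$ |
| SIU, linearized primal-dual | $\frac1\tau I-A^TA$ | $\tau\lVert A^TA+\gamma B^TB\rVert_2\le1$ |
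| BOS | $\frac1\tau I-A^TA+\gamma B^TB$ | $\tau\lVert A^TA\rVert_2\le1$ |
| Split Bregman | $\gamma B^TB$ | any $\gamma>0$ |
| Modified split Bregman | $\gamma\theta B^TB+\alpha(1-\theta)I$ | $\alpha\ge\gamma\lVert B\rVert_2^2$, $0\le\theta\le1$ |

For isotropic or anisotropic total-variation denoising [22], we have $A=I$, a saddle point exists, and $\operatorname{dom}f_1^*$ is bounded. So (29) bounds the full duality gap by $O(t^{-1.27})$.

### 6.2 Split Bregman

Take $A=1$, $b=0$, $B=(1,1)^T$, $\gamma=1$ and $M=2$. Let $f_1$ be the indicator of $\{0\}\times\mathbb R$. On the invariant plane $v=(\alpha,0)$, the predictor is

$$(\alpha,x)\mapsto(\alpha+x,-\alpha/3),$$

with eigenvalues $\frac12\pm\frac{\mathrm i}{2\sqrt3}$. A linear gradient step in a fixed Euclidean metric has real spectrum. Thus Theorem 1 covers iterations that are not of this type.

For split Bregman, $Mz\in\operatorname{range}B^T$ holds for every $z$. Suppose that $\ker B^T\ne\{0\}$ and that the linear system is nonsingular. Theorems 1 and 4 then give a dichotomy for every penalty $\gamma$: correction factors can improve the order in (5), uniformly over all $f_1$ admitting a saddle point, if and only if $A$ is injective.

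If $B$ is the two-dimensional gradient with periodic or Neumann boundary conditions, then $\operatorname{range}B^T$ has codimension one. In that case Theorem 4 applies to every row of the table whenever $\dim\ker A\ge2$ and $A^TA+M\succ0$.

## 7 Conclusions

For a smooth strongly convex data term and any positive semidefinite $Q$, the correction factor alone gives the frame of [1] the silver rate along a doubling sequence of iteration numbers. The proof rests on an exact proximal-type inequality for blocks of unit steps, which also yields an adaptive rule and an $O(t^{-2})$ variant with fixed $Q$.

These results concern orders of convergence. The sufficient block length $10^5\kappa^4$ is very large, and we have not tested how soon the condition $\Gamma\ge0$ holds in practice. We do not prove that the exponent $p$ is optimal. Smoothness of $f_2$ is needed for the estimate (16), and the case of nonsmooth strongly convex $f_2$ remains open.
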